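# The (ln ln T)/T Law of Device Scheduling for Strongly Convex Over-the-Air Federated Learning with One-Time Devices and Data-Dependent Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic device scheduling keeps over-the-air federated learning (FL) unbiased without knowledge of the channel statistics. However, it inverts arbitrarily deep fades, and its mean distortion under Rayleigh fading is infinite. In this paper, we determine how far it can be improved when $N$ new, energy-limited devices arrive in each of $T$ rounds. The losses are convex, smooth and $G$-Lipschitz, with $\ell_2$-regularization weight $\mu$. The channels are Rayleigh, and their mean gains may depend on the data and are known only up to a factor $\bar\Lambda>1$. For fixed system parameters, we prove that the minimax squared distance to the optimum, over all schedulers, nonlinear codes and adaptive algorithms, is
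$$\frac{G^2}{\mu^2\gamma NT}\,\bigl(\ln\ln T+O(1)\bigr),$$
where $\gamma$ is the smallest mean signal-to-noise ratio. This holds however close $\bar\Lambda$ is to one, although the error is $O(1/T)$ at $\bar\Lambda=1$. The limit is attained, even with one scheduled device per round, by aggregation weights that oscillate with the channel gain. In contrast, gradient descent with memoryless, monotone weights, such as those of truncated channel inversion, has error $\Omega((\ln T)/T)$. For $T$ above an explicit threshold, we also determine the dependence on the numbers of available and scheduled devices, up to factors that depend only on $\bar\Lambda$.

## I. Introduction

Federated learning (FL) trains a shared model on data that stay at the edge devices [2]. In cross-device FL, the population is so large that a device typically takes part only once [3]. Over-the-air computation (AirComp) reduces the uplink cost of such systems by letting the wireless channel add the local gradients [4], [5].

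To align the gradients, each device inverts its channel, so the weakest scheduled channel sets the noise level. The usual remedies are to silence the devices in deep fades [4] or to reduce their weights [6]. These remedies introduce a bias, because the location of a device affects both its path loss and its data. Abrar and Michelusi [7] controlled this bias when the path losses are known. Xiang *et al.* [8] removed it under unknown statistics by letting each device accumulate its unsent updates. Neither method applies to one-time devices with uncertain path losses.

The PO-FL framework of Sun *et al.* [1] does apply to such devices. It schedules a device with a probability computed from the current channels and gradient norms, and divides its gradient by that probability. This reweighting is unbiased for every channel realization and needs neither statistics nor memory. However, the convergence bounds in [1] are conditional on the channels. Their distortion term grows as the inverse channel gain, which has infinite mean under Rayleigh fading. It is therefore natural to ask how much of this cost is unavoidable.

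The lower bounds of Lee *et al.* [9] and Jha *et al.* [10] for general codes do not answer this question. They treat channels that are unrelated to the data, and the channel only changes the factor in front of the classical rate. In this work, we show that an arbitrarily small, data-dependent uncertainty in the path loss changes the rate itself. Our contributions, all under the model of Section II, are as follows:

- We modify PO-FL with a nonnegative Bessel weight. For fixed system parameters, it has bias $O(1/T)$ and variance $O(\ln\ln T)$ per round (Lemma 1 and Theorem 1).
- We prove a converse for arbitrary codes, bandwidths, local computation and adaptive scheduling. The two bounds agree up to an additive constant next to $\ln\ln T$ (Theorem 2).
- When at most $K$ of the $N$ devices are scheduled and $T$ exceeds an explicit threshold, we determine the minimax error up to factors that depend only on the path-loss uncertainty (Theorem 3).
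- We show that gradient descent has infinite mean squared error with the PO-FL weights, and worst-case error $\Omega((\ln T)/T)$ with any memoryless monotone weights (Proposition 1).

Several of our tools have precedents. Sasaki and Ura [11] corrected the bias of trimming small denominators by extrapolation, and the Bessel weight acts like a superkernel in density estimation [12]. The step from Fisher information to mutual information follows [9], [13]. Building hard instances from nearly cancelling mixtures is standard in functional estimation [14].

The rest of the paper proceeds as follows. Section II gives the model, Section III the scheduling framework, and Section IV the converse. Section V treats the baseline policies, and Section VI concludes.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm, $w[d]$ for the $d$-th entry of $w$, and $(a)_+=\max\{a,0\}$. The Bessel function of the first kind and order zero is $J_0$. Integrals without limits are over $x\in(0,\infty)$.

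## II. System Model

### A. Federated Learning

A device is a pair $(f_i,\Lambda_i)$ consisting of a local loss and a mean channel gain. In each round $t=1,\dots,T$, a new set of $N$ devices is drawn independently from an unknown population $\mathcal P$. The server seeks the minimizer $w^*$ of
$$f(w)=\mathbb E_{\mathcal P}[f_i(w)]+\frac\mu2\|w\|^2,\qquad w\in\mathbb R^D,$$
where $\mu>0$ and $D$ is even. We omit the round index when it is clear.

**Assumption 1** (Losses). Every $f_i$ is convex and $L$-smooth, where $L>0$, and $\|\nabla f_i(w)\|\le G$ for all $w$.

**Assumption 2** (Channels). We have $\Lambda_i\in[1,\bar\Lambda]$ for a known $\bar\Lambda>1$. Given the devices, the channel coefficients $h_i\sim\mathcal{CN}(0,\Lambda_i)$ are independent, and they are constant during the round. Neither the server nor the devices observe $\Lambda_i$.

The dependence between $f_i$ and $\Lambda_i$ is arbitrary. We write $x_i=|h_i|^2$.

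### B. Over-the-Air Federated Learning

Fix $1\le K\le N$. A round of a general *protocol* has the following steps.

1. **Broadcasting:** The server announces a model. It learns, at no cost, all $h_i$ and all gradient norms at that model.
2. **Scheduling:** Using its observations so far and its own randomness, the server selects a set $\mathcal S$ with $|\mathcal S|\le K$. It sends arbitrary instructions over a noiseless downlink.
3. **Uploading:** Each device $i\in\mathcal S$ sends a complex vector $s_i$ with $\|s_i\|^2\le PD/2$. This vector is any randomized function of $f_i$, $h_i$ and the instructions. The common length of the vectors is unrestricted.
4. **Reception:** The server observes $y=\sum_{i\in\mathcal S}h_is_i+z$, where $z$ has independent $\mathcal{CN}(0,\sigma_z^2)$ entries.

After $T$ rounds, the server outputs $\hat w$. The minimax error is
$$R^*=\inf_{\text{protocols}}\ \sup_{\mathcal P}\ \mathbb E\|\hat w-w^*\|^2,$$
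where $\mathcal P$ satisfies Assumptions 1 and 2. Throughout, we use
$$\gamma=\frac P{\sigma_z^2},\qquad n=\gamma N^2T,\qquad \ell=\ln n,\qquad \delta=\min\Bigl\{\frac12,\,1-\frac1{\bar\Lambda}\Bigr\},$$
and we assume $\ell\ge1$.

Analog aggregation with weights $\rho_i\ge0$, which vanish outside $\mathcal S$, is a special case. Device $i$ packs its gradient $g_i$ into $D/2$ complex symbols and sends $a\rho_ig_i/(Nh_i)$. The server forms
$$\hat y=\frac ya=\frac1N\sum_i\rho_ig_i+\frac za. \tag{1}$$
With the largest $a$ that the energy limit allows, the mean energy of $z/a$ is the *communication distortion*
$$e_{\rm com}=\max_i\frac{\rho_i^2\|g_i\|^2}{\gamma N^2x_i}. \tag{2}$$
If all $\rho_ig_i$ vanish, we set $\hat y=0$. Starting from $w^0=0$, and with gradients taken at $w^{t-1}$, the server updates
$$w^t=w^{t-1}-\eta^t(\hat y^t+\mu w^{t-1}). \tag{3}$$

## III. The Bessel-Weighted Scheduling Framework

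### A. Framework Description

PO-FL aims at a mean weight of one for every channel gain. We aim instead at
$$\phi(x)=1-J_0\bigl(2\sqrt{\ell x}\bigr).$$
This weight vanishes at $x=0$ and then oscillates around one, so that moderate fades compensate for deep ones. Since $J_0(2\sqrt y)=\sum_k(-y)^k/(k!)^2$ and $\mathbb E[x_i^k\mid f_i,\Lambda_i]=k!\,\Lambda_i^k$, we have
$$\mathbb E[\phi(x_i)\mid f_i,\Lambda_i]=1-e^{-\ell\Lambda_i}. \tag{4}$$
The compensation is thus accurate to within $1/n$ for all $\Lambda_i\ge1$ at once.

To select exactly $K$ devices, we use dependent rounding [15]. Given $p_i\in[0,1]$ with sum $K$, it returns a random $K$-element set whose inclusion indicators have means $p_i$ and nonpositive pairwise covariances.

**Algorithm 1** (round $t$).

1. Compute
$$b_i=\frac{\phi(x_i)\|g_i\|}N,\qquad c_i=\frac{b_i}{\sqrt{\gamma x_i}},\qquad Q_i=\sqrt{c_i^2+Kb_i^2},\qquad Q=\sum_iQ_i .$$
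2. Choose any $p_i\in[0,1]$ with sum $K$ and $p_i\ge\min\{1,KQ_i/Q\}$, where $0/0=0$.
3. Draw $\mathcal S$ by dependent rounding, and set $\rho_i=\phi(x_i)/p_i$ for $i\in\mathcal S$.
4. Aggregate by (1) and update by (3) with $\eta^t=1/(\mu t+L)$.

Up to normalization, $Q_i$ is the scheduling metric of [1], with its trade-off parameter set to $1/K$, multiplied by $\phi(x_i)$. Capping the probabilities at one is as in [16].

### B. Convergence Analysis

**Lemma 1.** Given the past, the estimate $\hat y$ of Algorithm 1 satisfies $\|\mathbb E\hat y-\mathbb Eg_1\|\le G/n$ and $\mathbb E\|\hat y-\mathbb E\hat y\|^2\le V$, where
$$V=51G^2\Bigl(\frac1K+\frac1{\gamma K^2}\Bigr)+\frac{G^2}{\gamma N}\min\Bigl\{\ln\ell+13,\ 16\ln\Bigl(1+\frac\ell N\Bigr)\Bigr\}.$$

*Proof:* See Appendix A.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathbb E\|w^T-w^*\|^2\le\frac1{\mu^2}\left(\frac Gn+\sqrt{\frac VT+\frac{L^2G^2}{\mu^2T^2}}\right)^2 .$$

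*Proof:* See Appendix B.

**Remark 1.** The algorithm does not use $\bar\Lambda$. In fact, Theorem 1 holds whenever $h_i=\bar h_i+\zeta_i$, where $\zeta_i\sim\mathcal{CN}(0,1)$ is independent of $(f_i,\bar h_i)$. This includes Rician fading. The density of $x_i$ is still at most one. Moreover, writing $J_0$ as an average of plane waves shows that (4) becomes $1-e^{-\ell}J_0(2\sqrt\ell\,|\bar h_i|)$. The proofs use no other property of the fading law.

## IV. Limits of Channel and Gradient-Importance Aware Scheduling

We now construct populations whose information about $w^*$ lies almost entirely in deeply faded devices.

### A. Hiding the Optimum in Deep Fades

A *kernel of size $A$* is a probability density on $(0,\infty)$ that can be written as a finite sum
$$\psi(x)=\sum_j\alpha_j\lambda_je^{-\lambda_jx},\qquad \lambda_j\in[1-\delta,1],\qquad \sum_j|\alpha_j|=A .$$
The coefficients $\alpha_j$ may be negative, and they sum to one. Every kernel gives a lower bound.

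**Lemma 2.** Let $\psi$ be a kernel of size $A$. Let $p_*(x)=\lambda_*e^{-\lambda_*x}$ with $\lambda_*\in[1-\delta,1]$, and define
$$W=\min\Bigl\{N\int\frac{x\psi^2}{p_*}+N^2\Bigl(\int\sqrt x\,\psi\Bigr)^2,\ \ K^2\sup_x\frac{x\psi^2}{p_*^2}\Bigr\}.$$
For every $\varepsilon\in(0,1)$,
$$R^*\ge\frac{G^2}{\mu^2}\left(\frac{\gamma TW}{(1-\varepsilon)^3}+\frac{\pi^2A^2D^2}{\varepsilon^4}\right)^{-1}.$$

*Proof:* See Appendix C.

The next lemma provides a kernel of size $e^{O(m)}$ that behaves like a multiple of $1/x$ on $[1/m,1/M]$. Lemma 2 lets us take $m$ of order $\ln T$, and the integral of $1/x$ supplies the second logarithm.

**Lemma 3.** Let $C_0=2+4/\delta$. Let $m$ be an integer and $M\ge1$ a real number such that $H=\ln(m/M)\ge2C_0$. There is a kernel $\psi$ of size at most $36^m$ with
$$\int x\psi^2e^x\le\frac{H+C_0^2}{(H-C_0)^2},\qquad \int\sqrt x\,\psi\le\frac{C_0}{\sqrt M\,(H-C_0)} .$$

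*Proof:* See Appendix D.

### B. The Minimax Error

**Theorem 2.** Fix $N$, $K$, $D$, $\gamma$, $G$, $L$, $\mu$ and $\bar\Lambda>1$. As $T\to\infty$,
$$R^*=\frac{G^2}{\mu^2\gamma NT}\bigl(\ln\ln T+O(1)\bigr),$$
where the $O(1)$ term depends on the fixed parameters. Algorithm 1 attains this error.

*Proof:* The upper bound is Theorem 1 with $V\le\frac{G^2}{\gamma N}\ln\ell+O(1)$.

For the lower bound, apply Lemma 3 with $m=\lfloor\ell/60\rfloor$ and $M=N$. Then $A^2\le36^{2m}\le n^{1/8}$ and $H=\ln\ln T+O(1)$. With $\lambda_*=1$,
$$W\le\frac{N(H+2C_0^2)}{(H-C_0)^2}=\frac N{H-O(1)} .$$
Take $\varepsilon=1/\ell$ in Lemma 2. Then $(1-\varepsilon)^{-3}=1+O(1/\ln T)$, and the second term in the parentheses is $O(T^{1/8}\ln^4T)$. Both corrections change $H$ by $o(1)$ in the resulting bound. ∎

**Remark 2.** If $\bar\Lambda=1$, the weight $\phi(x)=2\cdot\mathbf 1\{x\ge\ln2\}$ is exactly unbiased, and $\phi(x)^2/x$ is bounded. Appendices A and B then give error $O(1/T)$. The rate therefore changes as soon as $\bar\Lambda$ exceeds one.

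The leading term in Theorem 2 does not involve $K$. The next result shows how $K$ matters when the parameters are not fixed.

**Theorem 3.** If $\gamma T\ge D^3$ and $T\ge KL^2/\mu^2$, then $c\,\bar R\le R^*\le C\bar R$, where
$$\bar R=\frac{G^2}{\mu^2T}\left[\frac1K+\frac1{\gamma K^2}+\frac1{\gamma N}\ln\Bigl(1+\frac{\ln(\gamma N^2T)}N\Bigr)\right].$$
The constant $C$ is absolute, and $c>0$ depends only on $\bar\Lambda$. Algorithm 1 attains the upper bound.

*Proof:* See Appendix E.

**Remark 3.** The three terms are the costs of sampling, receiver noise and deep fades. The second term does not decrease with $N$, so choosing the $K$ devices from a larger pool cannot change its order. Theorem 3 also addresses the choice of $K$, which was left open in [1]. In our model, increasing $K$ reduces the order of the error until the third term dominates.

## V. Comparison with Baseline Policies

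We compare the policies analytically. A *memoryless policy* uses (1) and (3) with deterministic learning rates in $(0,1/\mu]$. Its weights $\rho_i\ge0$ depend only on the round index, the current channels and gradient norms, and fresh randomness. The policy may be tuned to $T$. Let $\bar\rho_i$ be the mean of $\rho_i$ given the channels and norms. We consider two families.

- **Inverting policies** have $\bar\rho_i$ bounded below by a positive constant. Single-device PO-FL has $\bar\rho_i=1$ for nonzero gradients. Its multi-device version has $\bar\rho_i\ge1/K$ from the first draw alone.
- **Monotone policies** have $\bar\rho_i$ nondecreasing in $x_i$. Examples are truncated or clipped channel inversion with a fixed receive scalar, and equal weighting of the $K$ strongest channels.

The multi-device estimator as printed in [1] is not unbiased. For $N=K=2$ and equal probabilities, its mean is $3/4$ of the target. This is why Algorithm 1 uses dependent rounding.

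**Proposition 1.** There is a population satisfying Assumptions 1 and 2 on which every inverting policy has $\mathbb E\|w^T-w^*\|^2=\infty$, and every monotone policy has
$$\mathbb E\|w^T-w^*\|^2\ge\frac{G^2}{8\mu^2n}\ln\frac{\delta n^{1/4}}4 .$$

*Proof:* See Appendix F.

For fixed parameters, monotone policies thus pay a factor $\ln T$ where $\ln\ln T$ suffices. A rate-optimal memoryless policy must give a larger mean weight to some weaker channels than to stronger ones. This complements the finding of [1] that weak channels should receive larger scheduling probabilities.

## VI. Conclusions and Future Works

We determined the minimax error of regularized convex over-the-air FL with one-time devices and Rayleigh channels whose path losses are uncertain and data-dependent. For fixed system parameters it is of order $(\ln\ln T)/T$, with an explicit leading constant. Multiplying the PO-FL target weight by a Bessel factor attains this constant, and no code or additional bandwidth improves it.

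Our converse does not cover devices that keep their data across rounds or know their path losses exactly. Its lower-order constants are also large, so it does not predict the error at small $T$. For future work, it would be useful to study the regime $\gamma T<D^3$ and non-convex losses.

## Appendix A: Proof of Lemma 1

Averaging over the schedule and the noise gives $\mathbb E\hat y=\mathbb E[\phi(x_1)g_1]$. The bias bound then follows from (4).

From $J_0(r)=\frac1\pi\int_0^\pi\cos(r\sin\vartheta)\,d\vartheta$, we get $0\le\phi(x)\le\min\{2,\ell x\}$. The density of $x_i$ is at most one, so $\mathbb E x_i^{-1/2}\le2$. Let $B=G^2(1/K+1/(\gamma K^2))$. Since $Q_i\le c_i+\sqrt K\,b_i$,
$$\sum_ib_i\le2G,\qquad \mathbb EQ\le\frac{4G}{\sqrt\gamma}+2G\sqrt K\le K\sqrt{20B}.$$
The variance of $\hat y$ is the sum of three parts.

*Device arrivals.* The average $\frac1N\sum_i\phi(x_i)g_i$ has variance at most $4G^2/N\le4B$.

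*Scheduling.* The covariance matrix of the inclusion indicators has zero row sums and nonpositive off-diagonal entries. By diagonal dominance, it is at most twice its diagonal in the positive semidefinite order. Using $Q_i\ge\sqrt K\,b_i$, the conditional variance due to scheduling is at most
$$2\sum_{i:\,b_i>0}b_i^2\Bigl(\frac1{p_i}-1\Bigr)\le\frac{2Q}K\sum_{i:\,b_i>0}\frac{b_i^2}{Q_i}\le\frac{4GQ}{K^{3/2}} .$$
Its mean is at most $18B$.

*Receiver noise.* By (2), $e_{\rm com}\le\max\{\max_ic_i^2,\ Q^2/K^2\}$. For $\theta\ge0$, let $\Sigma=\sum_i(c_i^2-\theta)_+$. Then $\max_ic_i^2\le\theta+\Sigma$ and $\sum_ic_i^2\le\Sigma+\sqrt\theta\,Q$. Expanding $Q^2$ gives
$$e_{\rm com}\le\theta+\Sigma+\frac1{K^2}\Bigl(\sqrt\theta\,Q+4KG^2+\sum_{i\ne j}Q_iQ_j\Bigr).$$
The $Q_i$ are independent, so
$$\mathbb Ee_{\rm com}\le\theta+\mathbb E\Sigma+\sqrt{20\theta B}+24B\le2\theta+\mathbb E\Sigma+29B .$$

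Set $\theta=\kappa G^2/(\gamma N^2)$ and $U=\phi(x_1)^2/x_1$. For every $\kappa\ge0$, the total variance is at most
$$51B+\frac{G^2}{\gamma N}\Bigl[\frac{2\kappa}N+\mathbb E(U-\kappa)_+\Bigr]. \tag{5}$$

First take $\kappa=0$. We use $(1-J_0)^2\le1+3|J_0|$ and the bound $|J_0(r)|\le r^{-1/2}$ [17, Theorem 7.31.2]. These give
$$\mathbb EU\le4+\int_0^\ell\frac{(1-J_0(2\sqrt y))^2}y\,dy\le4+\frac12+\ln\ell+3\int_1^\infty\frac{(4y)^{-1/4}}y\,dy\le\ln\ell+13 .$$

Next take $\kappa=\min\{N,2\ell\}$. We have $U\le2\ell$ and $\Pr(U>s)\le4/s$, so $\mathbb E(U-\kappa)_+\le4\ln(2\ell/\kappa)$. The bracket in (5) is then at most $4\ell/N$ if $N\ge2\ell$, and at most $2+4\ln(2\ell/N)$ otherwise. In both cases it is at most $16\ln(1+\ell/N)$. ∎

## Appendix B: Proof of Theorem 1

Let $\bar g(w)=\mathbb E\nabla f_i(w)$ and $a_t=\mu t+L$. Since $\mu w^*=-\bar g(w^*)$, we have $\|w^*\|\le G/\mu$, and (3) gives
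$$a_t(w^t-w^*)=\Bigl[a_{t-1}(w^{t-1}-w^*)-\bigl(\bar g(w^{t-1})-\bar g(w^*)\bigr)\Bigr]-\bigl(\hat y^t-\bar g(w^{t-1})\bigr).$$
The map $\bar g$ is the gradient of a convex $L$-smooth function, so it is $1/L$-cocoercive. As $a_{t-1}\ge L$, the bracket has norm at most $a_{t-1}\|w^{t-1}-w^*\|$.

Let $d_t^2=a_t^2\,\mathbb E\|w^t-w^*\|^2$. Lemma 1 and Minkowski's inequality give
$$d_t^2\le(d_{t-1}+G/n)^2+V .$$
By induction, $d_t\le tG/n+\sqrt{d_0^2+tV}$. The claim follows from $d_0\le LG/\mu$ and $a_T\ge\mu T$. ∎

## Appendix C: Proof of Lemma 2

We use the van Trees inequality [18] with a product squared-cosine prior. If a regular family indexed by $v\in[-\Delta,\Delta]^D$ has Fisher information of trace at most $I$, then every estimator satisfies
$$\sup_v\mathbb E_v\|\hat v-v\|^2\ge\frac{D^2}{I+D\pi^2/\Delta^2}. \tag{6}$$

*The populations.* Let $\Delta=\varepsilon^2/(AD)$. Each device holds a vector $\xi\in\{-1,1\}^D$ and has the loss $-G\langle\xi,w\rangle/\sqrt D$. It is drawn as follows.

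- With probability $1-\varepsilon$, it has $\Lambda=1/\lambda_*$, and $\xi$ is uniform.
- With probability $\varepsilon|\alpha_j|/A$, it has $\Lambda=1/\lambda_j$, and $\xi$ has the mass function $2^{-D}\bigl(1+\operatorname{sgn}(\alpha_j)\frac A\varepsilon\langle v,\xi\rangle\bigr)$.

Each perturbation term has absolute value at most $\varepsilon$, so these laws are valid. They satisfy Assumptions 1 and 2. The joint density of $\xi$ and the channel gain $x$ is
$$2^{-D}p(x)\bigl(1+r(x)\langle v,\xi\rangle\bigr),\qquad r=\psi/p .$$
Here $p\ge(1-\varepsilon)p_*$ does not depend on $v$, and $|r(x)\langle v,\xi\rangle|\le\varepsilon$. Hence $\mathbb E\xi=v$ and $w^*=Gv/(\mu\sqrt D)$. All gradient norms equal $G$, and the law of the channels does not depend on $v$.

*Information in one round.* Condition on the past, the current channels and the server's randomness. This fixes $\mathcal S$ and the encoders, and the $\xi_i$ remain independent. With $r_i=r(x_i)$, the score of the received signal $y$ is
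$$\sum_{i\in\mathcal S}\mathbb E_v[\chi_i\mid y],\qquad \chi_i=\frac{r_i\xi_i}{1+r_i\langle v,\xi_i\rangle}.$$
Let $y_i=h_is_i+z$ and $\bar\xi_i=\mathbb E_0[\xi_i\mid y_i]$. The likelihood ratio of $y_i$ with respect to $v=0$ is $1+r_i\langle v,\bar\xi_i\rangle$. Since $y-y_i$ is independent of $(\xi_i,y_i)$, Jensen's inequality and Bayes' rule give
$$\mathbb E_v\bigl\|\mathbb E_v[\chi_i\mid y]\bigr\|^2\le\mathbb E_v\bigl\|\mathbb E_v[\chi_i\mid y_i]\bigr\|^2=\mathbb E_0\frac{r_i^2\|\bar\xi_i\|^2}{1+r_i\langle v,\bar\xi_i\rangle}\le\frac{r_i^2\,\mathbb E_0\|\bar\xi_i\|^2}{1-\varepsilon}.$$
Under $v=0$, the entries of $\xi_i$ are independent and uniform. By Pinsker's inequality,
$$\mathbb E_0\|\bar\xi_i\|^2\le2\sum_{d=1}^DI(\xi_i[d];y_i)\le2I(\xi_i;y_i)\le\frac{2x_i\,\mathbb E_0\|s_i\|^2}{\sigma_z^2}\le D\gamma x_i .$$
The third step bounds the mutual information by the mean relative entropy between the law of $y_i$ given $s_i$ and the law of $z$. It holds for every signal length.

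By Minkowski's inequality, the conditional Fisher information of the round has trace at most
$$\frac{D\gamma}{1-\varepsilon}\Bigl(\sum_{i\in\mathcal S}\sqrt{x_i}\,r_i\Bigr)^2 .$$
The squared sum is at most $K^2\sup_x xr^2$. Extending the sum to all $N$ devices also bounds its mean by $N\int x\psi^2/p+N^2(\int\sqrt x\,\psi)^2$. Its mean is therefore at most $W/(1-\varepsilon)^2$, whatever the schedule.

*All rounds.* The likelihood ratio of all observations with respect to $v=0$ is a polynomial in $v$ of degree at most $KT$. It lies between $(1-\varepsilon)^{KT}$ and $(1+\varepsilon)^{KT}$, so the family is regular. The scores of successive rounds are martingale differences. Hence (6) holds with $I=TD\gamma W/(1-\varepsilon)^3$. Multiplying (6) by $G^2/(\mu^2D)$ proves the lemma. ∎

In [1], the devices also report the mean and variance of their gradient entries. If these reports are free as well, we can place a $(D-1)$-dimensional cube in the hyperplane orthogonal to the all-ones vector. Both reports are then constant, and the same proof gives Lemma 2 with an extra factor $1-1/D$.

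## Appendix D: Proof of Lemma 3

For $u=\cos^2\vartheta\in[0,1]$, define the normalized Fejér kernel
$$\Phi_j(u)=\Bigl(\frac{\sin j\vartheta}{j\sin\vartheta}\Bigr)^2=\frac{U_{j-1}(\sqrt u)^2}{j^2},$$
where $U_{j-1}$ is the Chebyshev polynomial of the second kind. It is a polynomial of degree $j-1$ in $u$, with $\Phi_j(1)=1$. Moreover,
$$0\le\Phi_j\le\min\Bigl\{1,\frac1{j^2(1-u)}\Bigr\},\qquad 1-\Phi_j\le j^2(1-u). \tag{7}$$
The last bound follows from $1-\Phi_j=\frac2{j^2}\sum_{k,l=1}^j\sin^2((k-l)\vartheta)$ and $|\sin k\vartheta|\le|k\sin\vartheta|$.

Let $q=\lceil\sqrt{mM}\rceil$, so that $q\le m$ and $mM\le q^2\le4mM$. Put $y=\delta x/(2m)$ and $u=e^{-y}$, and define
$$k(x)=\frac\delta{2m}\,u^2\,\Phi_q(u)\,\frac{1-\Phi_m(u)}{1-u},\qquad \psi_0(x)=e^{-(1-\delta)x}k(x).$$
The function $k$ is nonnegative and is a polynomial in $u$ of degree less than $2m$. Hence $\psi_0$ is a combination of exponentials with rates in $[1-\delta,1]$.

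*Size.* Let $\|\cdot\|_1$ denote the sum of the absolute coefficients of a polynomial. The recurrence $U_{j+1}(s)=2sU_j(s)-U_{j-1}(s)$ gives $\|U_j\|_1\le(1+\sqrt2)^j$. Thus $\|\Phi_j\|_1\le6^{j-1}/j^2$. Expanding $(1-u^l)/(1-u)$ for each monomial of $\Phi_m$ gives
$$\Bigl\|\frac{1-\Phi_m}{1-u}\Bigr\|_1\le m\|\Phi_m\|_1\le6^{m-1}.$$
Therefore $\|k\|_1\le36^{m-1}$. All rates are at least $1/2$, so $\psi_0/\int\psi_0$ has size at most $36^m$ whenever $\int\psi_0\ge1$.

*Mass.* Let $x\in[1/m,1/M]$. Then $y/2\le1-u\le y$, so $\frac\delta{2m(1-u)}\ge\frac1x$. The other three factors of $\psi_0$ lie in $[0,1]$. Using (7), they satisfy
$$u^2e^{-(1-\delta)x}\ge1-x,\qquad \Phi_q\ge1-Mx,\qquad 1-\Phi_m\ge1-\frac4{\delta mx}.$$
Consequently,
$$\int\psi_0\ge\int_{1/m}^{1/M}\frac1x\Bigl(1-2Mx-\frac4{\delta mx}\Bigr)dx\ge H-C_0\ge1 .$$

*Moments.* By (7) and $u/(1-u)\le1/y$,
$$k(x)\le\min\Bigl\{m,\ \frac1x,\ \frac2{\delta Mx^2}\Bigr\}.$$
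We split the integrals at $1/m$ and $1/M$. Since $\delta\le1/2$,
$$\int x\psi_0^2e^x\le\int xk^2\le\frac12+H+\frac2{\delta^2}\le H+C_0^2,\qquad \int\sqrt x\,\psi_0\le\frac{2+4/\delta}{\sqrt M}.$$
The kernel $\psi=\psi_0/\int\psi_0$ has the stated properties. ∎

## Appendix E: Proof of Theorem 3

The upper bound follows from Theorem 1, because $1/n^2\le1/(\gamma K^2T)$ and $L^2/(\mu^2T^2)\le1/(KT)$. For the lower bound, it suffices to treat the three terms separately. Below, $c'$ and $C'$ denote positive constants that depend only on $\delta$.

*First term.* Let $\Lambda_i=1$ and $f_i(w)=-G\xi_iw[1]$, where $\xi_i\in\{-1,1\}$ has mean $v\in[-1/2,1/2]$. The schedule is independent of the current signs. Even the signs of all scheduled devices carry Fisher information at most $4K/3$ per round. The one-dimensional case of (6) gives
$$\mu^2R^*\ge\frac{G^2}{4KT/3+4\pi^2}.$$

*Second term.* Apply Lemma 2 with $\psi(x)=e^{-x}$, $\lambda_*=1-\delta$ and $\varepsilon=1/2$. Then $A=1$ and
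$$W\le4K^2\sup_xxe^{-2\delta x}\le K^2/\delta .$$
Since $D^2\le\gamma T$, we obtain $\mu^2R^*\ge c'G^2/(\gamma K^2T)$.

*Third term.* Let $\Psi=N\ln(1+\ell/N)\le\ell$. We must show that $\mu^2R^*\ge c'G^2\Psi/n$. Set $m=\lfloor\ell/60\rfloor$. If $m<e^{2C_0}$, then $\Psi\le C'$, and the bound for the second term suffices.

Otherwise, apply Lemma 3 with $M=\min\{N,me^{-2C_0}\}$. With $\lambda_*=1$, and using $M\le N$ and $H-C_0\ge H/2$, we get
$$W\le\frac{C'N^2}{MH}.$$
Note that $\ell\le120m$. If $M=N$, then $\Psi\le N\ln(121m/N)\le2MH$. If $M<N$, then $\Psi\le\ell\le120e^{2C_0}M$. In both cases, $\gamma TW\le C'n/\Psi$. Finally,
$$A^2D^2\le n^{1/8+2/3}\le C'n/\ell\le C'n/\Psi .$$
Lemma 2 with $\varepsilon=1/2$ completes the proof. ∎

## Appendix F: Proof of Proposition 1

With equal probabilities, let a device have either $f_i(w)=-Gw[1]$ and $\Lambda_i=1$, or $f_i(w)=-Gw[2]$ and $\Lambda_i=1/(1-\delta)$. Unrolling (3) gives $\mu w^T=-\sum_t\omega_t\hat y^t$, with deterministic $\omega_t\ge0$ and $\omega_T>0$. Define
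$$\varrho(x)=\frac1N\sum_{t,i}\omega_t\,\mathbb E[\rho_i^t\mid x_i^t=x],\qquad \Gamma(\lambda)=\int\varrho(x)\,\lambda e^{-\lambda x}.$$
We may assume that the error is finite. The first two entries of $\mu\,\mathbb Ew^T$ are $G\Gamma(1)/2$ and $G\Gamma(1-\delta)/2$. The corresponding entries of $\mu w^*$ both equal $G/2$. Let
$$\beta=\max\{|\Gamma(1)-1|,\ |\Gamma(1-\delta)-1|\}.$$

The receiver noise contributes $\sum_t\omega_t^2\,\mathbb Ee^t_{\rm com}$ to $\mu^2\mathbb E\|w^T-w^*\|^2$. Bound the maximum in (2) below by the average over devices, and apply the Jensen and Cauchy–Schwarz inequalities. Since the density of $x_i$ is at least $e^{-x}/2$, we obtain
$$\mu^2\,\mathbb E\|w^T-w^*\|^2\ge\frac{G^2\beta^2}4+\frac{G^2}{2n}\int\varrho(x)^2\,\frac{e^{-x}}x . \tag{8}$$
For an inverting policy, $\varrho$ is bounded away from zero, and the integral diverges.

Now consider a monotone policy, and let $M=\delta n^{1/4}/4$. The claim is trivial if $M\le1$. If $\beta\ge n^{-1/4}$, it follows from the first term of (8), because $\ln n\le\sqrt n$. Assume therefore that $M>1$ and $\beta<n^{-1/4}$.

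As $\varrho$ is nonnegative and nondecreasing, $\Gamma(\lambda)=\int_0^\infty e^{-\lambda x_s}\,ds$, where $x_s=\inf\{x:\varrho(x)>s\}$. Hence $\Gamma$ is convex. Extrapolating from the points $1-\delta$ and $1$ gives
$$\Gamma(\lambda)\ge1-\frac{2\beta\lambda}\delta\ge\frac12,\qquad 1\le\lambda\le M .$$
The function $k(x)=\int_1^Me^{-\lambda x}d\lambda$ satisfies $k\le e^{-x}/x$, $\int k=\ln M$ and $\int\varrho k\ge\frac12\ln M$. By the Cauchy–Schwarz inequality,
$$\int\varrho^2\,\frac{e^{-x}}x\ge\int\varrho^2k\ge\frac{(\int\varrho k)^2}{\int k}\ge\frac14\ln M .$$
Substituting this into (8) proves the claim. ∎
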